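# Bayesian Inference of Sparse Networks in Subquadratic Time without Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference of sparse networks (BISN) selects a Gaussian graphical model by maximizing an evidence lower bound (ELBO). Yu, Wu, Xin and Dauwels (2020) proved that an $\epsilon$-accurate stationary point in dimension $p$ costs $\mathcal O(p^2/\epsilon^{3/2})$ operations. They assume Lipschitz gradients and bounded gradient variance, and count the normalized initial ELBO gap as a constant. Optimal finite-sum methods give the alternative bound $\mathcal O(p^3+p^{5/2}/\epsilon)$. With the same objective and the same convention on the gap, we lower the run time to
$$\tilde{\mathcal O}\big(\min\{p/\epsilon^{2},\ p^{2}/\epsilon\}\big)$$
and remove both assumptions. Up to logarithms, this improves on the better of the two earlier bounds by a factor of at least $\sqrt p$ at every accuracy $\epsilon\le1$. Our algorithm, load-weighted coordinate ascent (LWCA), updates one variational factor at a time, has no step size to tune, and never decreases the ELBO.

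**Keywords:** Gaussian Graphical Models, Variational Bayes, Time Complexity, Coordinate Ascent, Importance Sampling.

## 1. Introduction

Networks of genes, brain regions and financial assets are often described by Gaussian graphical models, whose edges are the non-zero entries of a precision matrix. Penalized estimators of this matrix (Friedman et al., 2008) require a search over the penalty. BISN (Yu et al., 2020) avoids the search by combining horseshoe priors (Carvalho et al., 2010) with a mean-field approximation of the LDL factors of the matrix.

The main theorem of Yu et al. (their Theorems 2 and 3) bounds the cost of fitting this approximation with the decaying recursive stochastic gradient (DRSG) method. The bound is $\mathcal O(p^2\Delta/\epsilon^{3/2})$, where $\Delta$ is the initial ELBO gap divided by $p$. It assumes Lipschitz gradients, bounded variance and a strongly convex KL divergence, with constants independent of $p$. These conditions are not verified for BISN, and the first fails on the full parameter space. Three groups of results bear on whether the theorem can be improved.

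The first group concerns variance reduction. The DRSG recursion has the form of STORM (Cutkosky and Orabona, 2019), and its rate $\epsilon^{-3/2}$ is optimal for general mean-squared smooth oracles (Arjevani et al., 2023). For a sum of $p$ terms, SPIDER and PAGE need $\mathcal O(p+\sqrt p/\epsilon)$ component gradients (Fang et al., 2018; Li et al., 2021). Peng et al. (2026) proved a matching lower bound even when every term is smooth. We therefore turn to the structure of BISN.

The second group concerns non-Euclidean geometry. Khan et al. (2016) analyze KL proximal gradients under Lipschitz smoothness. Zhang (2024) obtains the $\sqrt p$ dependence under relative smoothness and a kernel conditioning assumption. Sun et al. (2025) study natural gradients for non-conjugate models. None of these results lowers the $\mathcal O(p^2)$ cost of a stochastic gradient of BISN.

The third group concerns coordinate methods. Randomized coordinate descent attains the rate $1/\epsilon$ when gradients are coordinate-wise Lipschitz (Nesterov, 2012; Patrascu and Necoara, 2015). Rates for random-scan coordinate ascent variational inference are known under block smoothness and log-concavity (Lavenant and Zanella, 2024; Power, 2026), or under smoothness and transport inequalities at a fixed point (Caprio et al., 2026). The BISN objective is nonconvex, and its coordinate-wise curvature is unbounded.

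Table 1: Run time guarantees for BISN. Earlier methods are charged $\mathcal O(p^2)$ per component gradient. The notation $\tilde{\mathcal O}$ hides powers of $\log p$.

| Methods | Exact gradient | DRSG | SPIDER/PAGE | LWCA |
|---|---|---|---|---|
| Run time | $\mathcal O(p^3\Delta/\epsilon)$ | $\mathcal O(p^2\Delta/\epsilon^{3/2})$ | $\mathcal O(p^3+p^{5/2}\Delta/\epsilon)$ | $\tilde{\mathcal O}(\min\{p\Delta^2/\epsilon^2,\,p^2\Delta/\epsilon\})$ |
| Assumes smoothness | Yes | Yes | Yes | No |
| Assumes bounded variance | No | Yes | No | No |
| ELBO never decreases | Yes | No | No | Yes |

Our contributions are the following.

1. We show that $\mathcal O(p\Delta/\epsilon)$ single-factor iterations suffice, with a universal constant. Factors are sampled according to a dimensionless curvature, which we call their load.
2. We implement an iteration in amortized expected time $\tilde{\mathcal O}(\min\{p,\Delta/\epsilon\})$. The key inequality bounds the total excess load by the ELBO gap, which limits how often the sampler visits expensive factors.
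3. We deduce the bound in Table 1 for the accuracy measure of Yu et al. For fixed $\Delta$ and $\epsilon$, time and memory are nearly linear in $p$. This addresses their proposal to reduce both costs through sparsity.

Several tools are borrowed. Curvature-weighted sampling goes back to Nesterov (2012), and adaptive probabilities appear in Csiba et al. (2015) and Perekrestenko et al. (2017). Carmon et al. (2020) support iterate-dependent sampling with data structures. We also use the $\ell_2$-sampling estimator of an inner product (Clarkson et al., 2012) and a random stopping time (Ghadimi and Lan, 2013).

Section 2 recalls the model. Sections 3 and 4 describe the algorithm and its implementation, Section 5 states the guarantees, and Section 6 discusses their scope. The proofs are in the appendices.

## 2. Bayesian Formulation of Gaussian Graphical Models

Let $S$ be the empirical covariance of $n$ centered Gaussian observations in dimension $p\ge2$, with all $S_{jj}>0$. Write the precision matrix as $K=LDL^T$, where $L$ is unit lower triangular and $D=\operatorname{diag}(D_1,\dots,D_p)$. BISN uses a flat prior on the diagonal of $K$, together with
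$$K_{jk}\mid\lambda_{jk},\omega\sim\mathcal N\big(0,(\omega\lambda_{jk})^{-1}\big),\qquad p(\lambda_{jk})\propto\frac{1}{\sqrt{\lambda_{jk}}\,(1+\lambda_{jk})},\qquad p(\omega)\propto\frac1\omega .$$
The change of variables to $(L,D)$ has Jacobian $\prod_iD_i^{p-i}$.

The variational distribution $q$ is the product of the following factors.

- For $j>i$, $L_{ji}$ is Gaussian with mean $M_{ji}$ and variance $V_{ji}$. We set $M_{ii}=1$ and $V_{ii}=0$, and both matrices vanish above the diagonal. Let $P=M\circ M$ be the entrywise square and $Q=P+V$.
- $D_i$ is Gamma with shape $\alpha_i$ and mean $m_i$. Let $v_i=m_i^2/\alpha_i$ and $u_i=m_i^2+v_i$.
- $\lambda_{jk}$ has density $e^{-d_{jk}\lambda}/[(1+\lambda)z(d_{jk})]$, where $z(d)=e^dE_1(d)$ and $E_1$ is the exponential integral (Neville et al., 2014). Its mean is $\ell_{jk}=\ell(d_{jk})$, where $\ell(d)=1/(d\,z(d))-1$. The matrix $\ell$ is symmetric with zero diagonal.
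- $\omega$ is Gamma with mean $w$ and shape $a=p(p-1)/4$.

Put $\bar K=M\operatorname{diag}(m)M^T$. For $j\ne k$, the second moment $W_{jk}=\mathbb E_q[K_{jk}^2]$ is
$$W_{jk}=\bar K_{jk}^2+\sum_i\big[v_iP_{ji}P_{ki}+u_i(V_{ji}V_{ki}+V_{ji}P_{ki}+P_{ji}V_{ki})\big].\tag{1}$$
Up to a constant, the ELBO is
$$\begin{aligned}\mathcal L={}&\sum_i\Big[c_i\log m_i+\varphi_i(\alpha_i)-\frac n2m_i\sigma_i\Big]+a\log w\\&+\sum_{j>k}\Big[\frac12\log V_{jk}+\log z(d_{jk})+d_{jk}\ell_{jk}-\frac w2\ell_{jk}W_{jk}\Big],\end{aligned}\tag{2}$$
where, with $\psi$ the digamma function,
$$c_i=\frac n2+p-i+1,\qquad \sigma_i=M_{:,i}^TSM_{:,i}+\sum_jS_{jj}V_{ji},$$
$$\varphi_i(\alpha)=c_i(\psi(\alpha)-\log\alpha)+\alpha+\log\Gamma(\alpha)-\alpha\psi(\alpha).$$
Appendix A derives these formulas. The mixed derivative of $\mathcal L$ in the mean parameters $\ell_{jk}$ and $Q_{jk}$ is $-wu_k/2$. It is unbounded, so the gradient has no global Lipschitz constant.

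Let $q^0$ be the starting point and $\mathcal L^*=\sup\mathcal L$. Throughout, $\Delta\ge1$ is any number with
$$\mathcal L^*-\mathcal L(q^0)\le p\Delta .\tag{3}$$
The guarantee of Yu et al. also needs a finite gap. When $S$ is nonsingular, Appendix A gives an explicit finite upper bound on $\mathcal L^*$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

## 3. Load-Weighted Coordinate Ascent

We first define the measures of accuracy. We then treat the conjugate and the non-conjugate factors in turn, and assemble the algorithm.

### 3.1. Measures of Accuracy

Let $\boldsymbol\theta$ and $\boldsymbol\mu$ be the natural and mean parameters of $q$. The KL proximal step of size $\rho$ for the normalized ELBO $\mathcal L/p$, and its gradient mapping, are
$$\boldsymbol\theta^+=\boldsymbol\theta+\eta\nabla_{\boldsymbol\mu}\mathcal L,\qquad \eta=\frac{\rho}{p+\rho},\qquad \boldsymbol g=\frac{\boldsymbol\mu-\boldsymbol\mu^+}{\rho}.\tag{4}$$
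Yu et al. call a point $\epsilon$-accurate when $\mathbb E\|\boldsymbol g\|^2\le\epsilon$. They evaluate this step with their gradient estimate. We use the exact gradient, so that $\boldsymbol g$ depends on the output alone.

Our analysis goes through a measure with no step size. Define
$$b_i=m_i\frac{\partial\mathcal L}{\partial m_i},\qquad y_i=\alpha_i\frac{\partial\mathcal L}{\partial\alpha_i},\qquad h(\alpha)=\alpha^2\psi'(\alpha)-\alpha .$$
Let $N(q)$ be the sum, over all factors, of
$$N_{L_{ji}}=V_{ji}\Big(\frac{\partial\mathcal L}{\partial M_{ji}}\Big)^2+2V_{ji}^2\Big(\frac{\partial\mathcal L}{\partial V_{ji}}\Big)^2,\qquad N_{D_i}=\frac{b_i^2}{\alpha_i}+\frac{y_i^2}{h(\alpha_i)},$$
$$N_\omega=\frac1a\Big(w\frac{\partial\mathcal L}{\partial w}\Big)^2,\qquad N_{\lambda_{jk}}=\Big(\ell_{jk}\frac{\partial\mathcal L}{\partial\ell_{jk}}\Big)^2 .$$
The first three are squared gradient norms in the Fisher metric. The last is the squared derivative in $\log\ell_{jk}$. Thus $N/p^2$ is a squared gradient norm of $\mathcal L/p$.

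### 3.2. Conjugate Factors

We call $L_{ji}$ and $\lambda_{jk}$ *pair factors*. Together with $\omega$, they are the *conjugate factors*. Their *loads* are
$$r_{L_{ji}}=V_{ji}\big[nm_iS_{jj}+wu_i(\ell Q)_{ji}\big],\qquad r_{\lambda_{jk}}=w\ell_{jk}W_{jk},\qquad r_\omega=\frac1{2a}\sum_{j>k}r_{\lambda_{jk}}.\tag{5}$$
For a conjugate factor $e$, let $G_e$ be the gain from maximizing $\mathcal L$ over $e$ alone. Appendix B gives the maximizers in closed form.

**Proposition 1** *Every conjugate factor satisfies $N_e\le2(1+r_e)G_e$, and $G_e\ge1$ whenever $r_e\ge8$. Moreover,*
$$\sum_{\text{pair factors }e}(r_e-4)_+\le12\,\big(\mathcal L^*-\mathcal L(q)\big).\tag{6}$$

**Proof** See Appendix B. ∎

The first inequality suggests sampling $e$ with probability $(1+r_e)/Z$, where
$$Z=\sum_{\text{conjugate }e}(1+r_e)\ge p^2/2 .$$
Inequality (6) will control the cost of doing so.

### 3.3. Diagonal Factors

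As a function of the factor $D_i$, the ELBO is, up to a constant,
$$c_i\log m_i+\varphi_i(\alpha_i)-A_im_i-\tfrac12B_im_i^2(1+1/\alpha_i),\tag{7}$$
where
$$A_i=\frac n2\sigma_i+w\sum_{j>k}\ell_{jk}M_{ji}M_{ki}(\bar K_{jk}-m_iM_{ji}M_{ki}),\qquad B_i=w\sum_{j>k}\ell_{jk}Q_{ji}Q_{ki}.$$
Neither coefficient depends on $(m_i,\alpha_i)$. Define
$$r_{D_i}=\frac{c_i+B_im_i^2}{\alpha_i},\qquad x_i=\frac{|b_i|}{\alpha_i},\qquad \bar x_i=\min\{p,1+x_i\}.$$

A state is *stable* if every $r_{D_i}\le8$. To *stabilize* a state, we double $\alpha_i$ as long as some $r_{D_i}$ exceeds $8$.

A *diagonal update* of $D_i$ tosses a fair coin. It either maximizes (7) over $m_i$, which amounts to solving an equation of degree at most two, or replaces $\alpha_i$ by $\alpha_ie^{y_i/33}$.

**Proposition 2** *Each doubling increases $\mathcal L$ by at least $\log2$. In a stable state, a diagonal update never decreases $\mathcal L$, and its expected gain is at least $N_{D_i}/[288(1+x_i)]$.*

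**Proof** See Appendix C. ∎

Hence $D_i$ should be updated at a rate proportional to $1+x_i$. Computing $x_i$ is as costly as the update itself, so we estimate it. From (7),
$$b_i=c_i-\frac n2m_i\sigma_i-B_iu_i+wm_i^2\sum_{j>k}\ell_{jk}P_{ji}P_{ki}-\Phi_i,\qquad \Phi_i=wm_i\sum_{j>k}\ell_{jk}\bar K_{jk}M_{ji}M_{ki}.\tag{8}$$
Every term except $\Phi_i$ will be maintained exactly.

Let $U=w\sum_{j>k}\ell_{jk}\bar K_{jk}^2$. One sample of $\Phi_i$ draws a pair $j>k$ with probability $w\ell_{jk}\bar K_{jk}^2/U$ and returns $Um_iM_{ji}M_{ki}/\bar K_{jk}$. If $U=0$, it returns zero.

Let $\delta_i$ be one plus the number of factors $L_{ji}$ in column $i$ that are stored explicitly (see Section 4), so that $\delta_i\le p-i+1\le c_i$. We obtain $\hat b_i$ from (8) by replacing $\Phi_i$ with the mean of $\lceil\delta_i+p/c_i\rceil$ independent samples.

**Proposition 3** *In a stable state with $Z\le18p^2$, the quantity $\pi_i=\mathbb E\min\{1,(1+|\hat b_i|/\alpha_i)/p\}$ satisfies*
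$$\bar x_i/p\ \lesssim\ \pi_i\ \lesssim\ \bar x_i/p+1/\delta_i .$$

**Proof** See Appendix C. ∎

### 3.4. The Algorithm

An iteration starts from a stable state. It performs one of the following two steps, each with probability $1/2$, and then stabilizes.

- **Conjugate step.** Draw a conjugate factor $e$ with probability $(1+r_e)/Z$ and maximize $\mathcal L$ over it.
- **Diagonal step.** If $Z>18p^2$, do nothing. Otherwise draw $i$ uniformly, compute $\hat b_i$, and apply a diagonal update to $D_i$ with probability $\min\{1,(1+|\hat b_i|/\alpha_i)/p\}$.

A stable state is *regular* if $Z\le18p^2$ and $\max_ix_i\le p/4$.

Given a budget $T$, one *attempt* of LWCA stabilizes $q^0$, draws $\kappa^*$ uniformly from $\{0,\dots,T-1\}$, and runs $\kappa^*$ iterations. If the final state is regular, it is returned. Otherwise an independent attempt is made from $q^0$.

## 4. Cost Reduction via Sparse Storage

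We count arithmetic operations, comparisons, uniform random draws, evaluations of elementary functions, $E_1$ and $\psi'$, and reads of an entry of $S$. As in Yu et al., the cost of forming $S$ is not included.

Fix default values $M_{ji}=0$, $V_{ji}=V_0$ and $d_{jk}=d_0$. A pair factor is *stored* if it differs from its default in $q^0$ or has been updated since. Input and output consist of the defaults, the stored factors, the $D_i$ and $\omega$.

Let $\deg(j)$ be one plus the number of stored factors having $j$ as an index. For a pair factor $e$, let $\deg(e)\le4p$ be the sum of the degrees of its two indices. We call $q^0$ *$s$-sparse* if all $\deg(j)\le s$, where $1\le s\le2p$. The initialization of Yu et al. is $1$-sparse, and every starting point is $2p$-sparse. Set
$$H=\frac1Z\sum_{\text{pair factors }e}(1+r_e)\deg(e),\qquad \Sigma=\sum_i\delta_i^2 .$$

**Proposition 4** *After a set-up of cost $\tilde{\mathcal O}(ps^2)$, LWCA can be implemented with the following costs:*

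1. *$\tilde{\mathcal O}(1+H)$ in expectation for a conjugate step;*
2. *$\tilde{\mathcal O}(\delta_i+p/c_i)$ for $\hat b_i$, and $\tilde{\mathcal O}(\delta_i^2)$ for a diagonal update;*
3. *$\tilde{\mathcal O}(1)$ for computing $Z$, testing stability, or performing one doubling;*
4. *$\tilde{\mathcal O}(\Sigma)$ for testing regularity.*

**Proof** See Appendix D. ∎

## 5. Convergence Analysis and Run Time Guarantee

Let $\mathcal G(q)$ be the expected increase of $\mathcal L$ in one iteration from a stable state $q$. We begin with a lower bound on this increase.

**Proposition 5** *There is a universal $c_0>0$ such that $\mathcal G(q)\ge c_0N(q)/p^2$ if $q$ is regular, and $\mathcal G(q)\ge c_0$ otherwise.*

**Proof** See Appendix E. ∎

Summing over the iterations gives the convergence rate.

**Theorem 1** *Let $q^0$ satisfy (3), let $0<\epsilon\le1$, and take $T=\lceil2p\Delta/(c_0\epsilon)\rceil$. Each attempt of LWCA succeeds with probability at least $1/2$. The output $\hat q$ satisfies*
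$$\mathcal L(\hat q)\ge\mathcal L(q^0)\qquad\text{and}\qquad\mathbb E\big[N(\hat q)/p^2\big]\le\epsilon .$$

**Proof** See Appendix E. ∎

Combining Proposition 4 with (6) gives the total cost.

**Theorem 2** *In the setting of Theorem 1, let $q^0$ be $s$-sparse and put $\xi=s+\Delta/\epsilon$. The expected run time of LWCA is*
$$\tilde{\mathcal O}\big(p\,\xi\min\{\xi,p\}\big),$$
*and its expected memory is $\tilde{\mathcal O}(\min\{p\xi^2,p^2\})$. The hidden constants are universal.*

**Proof** See Appendix F. ∎

So far, (3) has been the only assumption on the objective. The measure $\|\boldsymbol g\|$ is Euclidean and depends on the scale of the parameters. To translate our result into it, we use the strong convexity assumption of Yu et al. (their Assumption 5):
$$(\boldsymbol\mu-\boldsymbol\mu')^T(\boldsymbol\theta-\boldsymbol\theta')\ge\gamma\|\boldsymbol\mu-\boldsymbol\mu'\|^2 .\tag{9}$$

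**Proposition 6** *Let $q$ be regular and $0<\rho\le1$. Then the step (4) stays in the parameter space. If (9) holds on an open set containing $\boldsymbol\mu$ and $\boldsymbol\mu^+$, then $\|\boldsymbol g\|^2\le C_\gamma N(q)/p^2$, where $C_\gamma\ge1$ depends only on $\gamma$.*

**Proof** See Appendix G. ∎

The step size in Theorem 2 of Yu et al. is $\mathcal O(\sqrt\epsilon)$, so it lies in this range for small $\epsilon$. We arrive at the counterpart of their run time guarantee.

**Theorem 3** *Start from the initialization of Yu et al., and let $\epsilon,\rho\in(0,1]$. Assume (3), and assume (9) on an open set containing the possible outputs and their images under (4). Then LWCA returns a point with $\mathbb E\|\boldsymbol g\|^2\le\epsilon$ and ELBO at least $\mathcal L(q^0)$ in expected time*
$$\tilde{\mathcal O}\Big(\min\Big\{\frac{p\Delta^2}{\epsilon^2},\ \frac{p^2\Delta}{\epsilon}\Big\}\Big).$$
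*The hidden constant depends only on $\gamma$.*

**Proof** Apply Theorems 1 and 2 with $s=1$ and accuracy $\epsilon/C_\gamma$. The output is regular, so Proposition 6 applies. ∎

For fixed $\Delta$ and $\epsilon\ge1/p$, the better earlier bound is that of DRSG, and our gain is $p\sqrt\epsilon\ge\sqrt p$ up to logarithms. For $\epsilon\le1/p$, the better earlier bound is that of SPIDER/PAGE, and the gain is $\sqrt p$.

## 6. Conclusion and Future Work

LWCA improves the run time guarantee of BISN in both the dimension and the accuracy, without smoothness or variance assumptions. A subquadratic bound is possible because the accuracy measure averages over about $p^2$ factors. At moderate accuracy, most of them can keep their default values.

Three limitations should be kept in mind.

- The gap $\Delta$ can grow with $n$ and $p$, for our method and for the earlier ones alike. The bound is subquadratic only when $\Delta/\epsilon$ is well below $\sqrt p$. The bound $\tilde{\mathcal O}(p^2\Delta/\epsilon)$ holds in every regime.
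- Like the theorem it improves, our result concerns stationarity and does not certify graph recovery. Gradients can also be small near the empty graph with very large $w$. For this reason Theorems 1 and 2 allow any starting point and preserve its ELBO.
- The result uses the algebra of BISN, so it does not apply to general finite sums or conflict with their lower bounds.

We have not run experiments. Testing LWCA in finite precision, and deciding whether its dependence on $\epsilon$ is optimal, are natural next steps.

## Appendix A. Derivation of the ELBO and of an Upper Bound

For $j\ne k$, the summands of $K_{jk}=\sum_iD_iL_{ji}L_{ki}$ are independent under $q$. Their variances are $u_iQ_{ji}Q_{ki}-m_i^2P_{ji}P_{ki}$, which gives (1).

The likelihood and the Jacobian give $\mathbb E_q\log D_i=\psi(\alpha_i)-\log\alpha_i+\log m_i$ the coefficient $c_i-1$. Adding the Gamma entropy yields $c_i\log m_i+\varphi_i(\alpha_i)$. In the same way, $\omega$ contributes $a\log w$ plus a constant.

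The terms in $\log\lambda_{jk}$ cancel between the two priors. The term $-\mathbb E_q\log(1+\lambda_{jk})$ and the entropy of $\lambda_{jk}$ sum to $\log z(d_{jk})+d_{jk}\ell_{jk}$. The Gaussian entropies and the expected quadratic forms supply the rest of (2).

For the upper bound, put $d^*_{jk}=wW_{jk}/2$ and regroup (2) as
$$\sum_i\Big[\tfrac{n+2}2\log m_i-\tfrac n2m_i\sigma_i+\varphi_i(\alpha_i)\Big]+\sum_{j>k}\Big[\tfrac12\log(wm_k^2V_{jk})+\log z(d_{jk})+(d_{jk}-d_{jk}^*)\ell_{jk}\Big].$$
The second bracket is maximized over $d_{jk}$ at $d_{jk}^*$ (Appendix B). By (1), $wm_k^2V_{jk}\le2d^*_{jk}$. The standard bound $z(d)\le\log(1+1/d)\le d^{-1/2}$ then shows that this bracket is at most $\frac12\log2$.

The function $\varphi_i$ is maximized at $c_i$ (Appendix C). Hadamard's inequality gives $\prod_i\sigma_i\ge\det(M^TSM)=\det S$. Maximizing over the $m_i$, we obtain
$$\mathcal L^*\le\frac{n+2}2\Big[p\log\frac{n+2}{n}-p-\log\det S\Big]+\sum_i\varphi_i(c_i)+a\log2 .$$

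## Appendix B. Proof of Proposition 1

Let $\chi(t)=t-1-\log t$. Integrating $\chi'(t)=(t-1)/t$ gives
$$(t-1)^2\le2\max\{1,t\}\,\chi(t).\tag{10}$$
We drop the indices of the factor under discussion.

**The factor $L_{ji}$.** Let $\zeta=r/V$ and
$$M^*=-\frac{m_i}{\zeta}\sum_{k\ne j}M_{ki}\big[nS_{jk}+w\ell_{jk}(\bar K_{jk}-m_iM_{ji}M_{ki})\big].\tag{11}$$
Neither depends on $(M_{ji},V_{ji})$. By (1) and (2), the ELBO is $\frac12\log V-\frac\zeta2[(M-M^*)^2+V]$ plus a constant. The maximizer is $(M^*,1/\zeta)$, and
$$G=\tfrac12\zeta(M-M^*)^2+\tfrac12\chi(r),\qquad N=r\zeta(M-M^*)^2+\tfrac12(r-1)^2 .\tag{12}$$

**The factor $\omega$.** The ELBO is $a\log w-\frac w2\sum_{j>k}\ell_{jk}W_{jk}$ plus a constant. The maximizer is $w/r$, and
$$G=a\chi(r),\qquad N=a(r-1)^2.$$

**The factor $\lambda_{jk}$.** With $d^*=wW_{jk}/2$, the ELBO is $\log z(d)+(d-d^*)\ell(d)$ plus a constant. Since $(\log z)'=-\ell$, its derivative in $d$ is $(d-d^*)\ell'(d)$, where $\ell'=-\operatorname{Var}(\lambda)<0$. The maximizer is therefore $d^*$, and $\partial\mathcal L/\partial\ell=d-d^*$. Hence
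$$N=(t-1)^2,\qquad\text{where }t=1+(d^*-d)\ell .$$

The identity $e^{-d\lambda}/(1+\lambda)=\int_0^\infty e^{-\tau}e^{-(d+\tau)\lambda}\,\mathrm d\tau$ shows that $\lambda$ is a mixture of exponential variables with random mean $\Theta\le1/d$. In particular $\mathbb E\Theta=\ell$ and $d\ell\le1$. As $r=2d^*\ell$, we get $r/2\le t\le1+r/2$. Jensen's inequality gives
$$\frac{z(d^*)}{z(d)}=\mathbb E\,e^{-(d^*-d)\lambda}=\mathbb E\frac1{1+(d^*-d)\Theta}\ge\frac1t .$$
Thus $G=\log[z(d^*)/z(d)]+t-1\ge\chi(t)$.

In all three cases, (10) yields $N\le2(1+r)G$. If $r\ge8$, then $G\ge\min\{\chi(8)/2,\chi(4)\}>1$, using $a\ge1/2$.

**Proof of (6).** With the other factors fixed, $\mathcal L$ is separable in the $\lambda_{jk}$. Their gains therefore sum to at most $\mathcal L^*-\mathcal L(q)$. Each gain is nonnegative and at least $\chi(t)\ge t/2-1\ge r/4-1$. Hence
$$\sum_{j>k}(r_{\lambda_{jk}}-4)_+\le4(\mathcal L^*-\mathcal L(q)).$$

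As a function of $V$ alone, $\mathcal L$ equals $\frac12\sum_{j>i}\log V_{ji}-\Pi(V)$ plus a constant. Here $\Pi$ is a polynomial with nonnegative coefficients, each of whose monomials is a product of one or two distinct variances. The monomials containing $V_{ji}$ sum to $r_{L_{ji}}/2$.

Halve all variances in the set $\mathcal I=\{L_{ji}:r_{L_{ji}}>4\}$. The affected monomials sum to at least $\frac14\sum_{e\in\mathcal I}r_e$, and each loses at least half its value. The entropy falls by less than $|\mathcal I|/2$. So $\mathcal L$ rises by at least $\frac18\sum_{e\in\mathcal I}(r_e-4)$, and
$$\sum_{j>i}(r_{L_{ji}}-4)_+\le8(\mathcal L^*-\mathcal L(q)).$$
Adding the two bounds proves (6). ∎

## Appendix C. Proofs of Propositions 2 and 3

We drop the index $i$. Let
$$J(\alpha)=\psi'(\alpha)-\frac1\alpha=\int_0^\infty e^{-\alpha t}\Big(\frac t{1-e^{-t}}-1\Big)\mathrm dt .$$
The bracket lies between $t/2$ and $t$. Hence $\alpha^2J\in[\frac12,1]$ and $-\alpha^3J'\in[1,2]$. Since $h=\alpha^2J$,
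$$\tfrac12\le h\le1,\qquad|\alpha h'|\le1 .$$
Differentiation gives $\varphi'(\alpha)=(c-\alpha)J(\alpha)$, so
$$y=\frac{Bm^2}{2\alpha}+h(\alpha)\Big(\frac c\alpha-1\Big).$$
Writing $r=r_{D_i}$, we deduce
$$\max\{-h,\ r/2-1\}\le y\le r,\qquad|\alpha\,\partial_\alpha y|\le2r+1 .\tag{13}$$

**Doubling.** If $r>8$, then $r>4$ while $\alpha$ increases to twice its value. The derivative $y$ of $\mathcal L$ in $\log\alpha$ is at least $1$ throughout, so the gain is at least $\log2$.

**Shape move.** In a stable state $|y|\le8$. The move changes $\log\alpha$ by less than $\log2$ in absolute value, so $r\le16$ along it. By (13), the second derivative in $\log\alpha$ is bounded in absolute value by $33$. The gain is at least $y^2/66\ge y^2/(132h)$.

**Mean move.** Stability gives $\alpha\ge c/8\ge1/8$, so $u\le9m^2$. Let $\phi(t)$ be (7) evaluated at the mean $m(1+t)$. Then $\phi'(0)=b$, and for $t\ge-1/2$,
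$$|\phi''(t)|=c/(1+t)^2+Bu\le4c+9Bm^2\le72\alpha .$$
The choice $t=b/[72(\alpha+|b|)]$ gains at least
$$bt-36\alpha t^2\ge\frac{b^2}{144\,\alpha(1+x)} .$$
Exact maximization gains no less. Averaging the two moves proves Proposition 2. ∎

**Proof of Proposition 3.** One sample has mean $\Phi$ and second moment at most $UBm^2\le8\alpha U$. We also have $U\le Z\le18p^2$, $\alpha\ge c/8$ and $c\ge\delta$. Therefore
$$\operatorname{Var}\Big(\frac{\hat b}{\alpha p}\Big)\lesssim\frac1{c(\delta+p/c)}\le\frac1{\delta^2+p}.\tag{14}$$

Let $R=(1+|\hat b|/\alpha)/p$. Then $R\le(1+x)/p+|\hat b-b|/(\alpha p)$, and (14) gives $\pi\lesssim\bar x/p+1/\delta$.

For the lower bound, Jensen's inequality gives $\mathbb ER\ge(1+x)/p$. By (14), $\operatorname{Var}R\le C/p\le C\,\mathbb ER$ for a universal $C$. The Cauchy–Schwarz inequality now yields
$$\pi\ge\mathbb E\frac R{1+R}\ge\frac{(\mathbb ER)^2}{\mathbb ER+\mathbb ER^2}\ge\frac{\mathbb ER}{1+C+\mathbb ER}\gtrsim\frac{\bar x}p .\qquad∎$$

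## Appendix D. Proof of Proposition 4

Row $j$ and column $j$ of each of $M$, $P$, $V$ and $\ell$ are piecewise constant with $\mathcal O(\deg(j))$ pieces. We keep their stored entries in search trees, together with four further structures.

**(a)** A search tree holds the entries $\bar K_{jk}$, $j>k$, that have ever been non-zero, with subtree sums of $\ell_{jk}\bar K_{jk}^2$. It supports look-up, modification and weighted sampling in $\tilde{\mathcal O}(1)$ time.

**(b)** The products $\ell P$ and $\ell V$ are held in arrays that support adding a constant on a rectangle and summing over a rectangle, each in $\tilde{\mathcal O}(1)$ time. To obtain such an array, store its mixed second differences $F_{j'i'}$. A rectangle addition changes at most four of them. The prefix sum up to $(j,i)$ is
$$\sum_{j'\le j,\ i'\le i}(j+1-j')(i+1-i')F_{j'i'} .$$
Four two-dimensional binary indexed trees (Fenwick, 1994), for $F$, $j'F$, $i'F$ and $j'i'F$, evaluate this sum. Their nodes are allocated on first use.

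**(c)** For $X,Y\in\{P,V\}$, let $\tau_i^{XY}=\sum_{j,k}X_{ji}\ell_{jk}Y_{ki}$, so that $B_i=\frac w2\sum_{X,Y}\tau_i^{XY}$. A segment tree over $i$ supports lazy interval additions to each $\tau^{XY}$. It stores subtree sums of $u_i$, $v_i$, $u_i\tau_i^{XY}$ and $v_i\tau_i^{XY}$. It also stores subtree maxima of
$$\sum_{X,Y}\tau_i^{XY}-\frac{2(8\alpha_i-c_i)}{wm_i^2},$$
a quantity that is positive exactly when $r_{D_i}>8$.

**(d)** We keep the $\sigma_i$, the prefix sums of the diagonal of $S$, and a sum tree over the numbers $m_i\sum_jS_{jj}V_{ji}$.

**Updating $L_{ji}$.** Structure (b) gives $\zeta$, and (11) has at most $\delta_i$ non-zero terms. At most $\delta_i$ entries of (a) change, and (d) is refreshed in $\tilde{\mathcal O}(\delta_i)$ time.

Write $\dot X$ for the change in $X_{ji}$. Column $i$ of $\ell Y$ changes by $\dot Y\ell_{:,j}$, which takes $\mathcal O(\deg(j))$ interval additions. Since $\ell_{jj}=0$, the number $\tau_i^{XY}$ changes by $\dot X(\ell Y)_{ji}+\dot Y(\ell X)_{ji}$. The total cost is $\tilde{\mathcal O}(\deg(L_{ji}))$.

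**Updating $\lambda_{jk}$.** We evaluate (1) by merging the pieces of rows $j$ and $k$ and using interval sums of $u$ and $v$. Suppose $\ell_{jk}$ changes by $\dot\ell$. Rows $j$ and $k$ of $\ell Y$ change by $\dot\ell Y_{k,:}$ and $\dot\ell Y_{j,:}$. The numbers $\tau_i^{XY}$ change by $\dot\ell(X_{ji}Y_{ki}+X_{ki}Y_{ji})$, which is piecewise constant in $i$. At most one weight in (a) changes. The cost is $\tilde{\mathcal O}(\deg(\lambda_{jk}))$.

**Updating $\omega$.** We rebuild (c) in $\tilde{\mathcal O}(p)$ time. Since $r_\omega\le Z/(2a)$, this factor is drawn with probability $\mathcal O(1/p^2)$.

**Sampling a conjugate factor.** By (1) and (5), the weights $1+r_e$ split into the following nonnegative arrays. In the last two lines, $(j,k)$ ranges over ordered pairs.

| Array | Factor returned |
|---|---|
| $1$ for each pair factor, and $1+r_\omega$ | that factor |
| $nm_iS_{jj}V_{ji}$ | $L_{ji}$ |
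| $w\ell_{jk}\bar K_{jk}^2$ for $j>k$ | $\lambda_{jk}$ |
| $wu_iV_{ji}\ell_{jk}V_{ki}$ and $wu_iV_{ji}\ell_{jk}P_{ki}$ | $L_{ji}$ |
| $\frac w2u_iV_{ji}\ell_{jk}V_{ki}$, $wu_iV_{ji}\ell_{jk}P_{ki}$ and $\frac w2v_iP_{ji}\ell_{jk}P_{ki}$ | $\lambda_{jk}$ |

The totals of the arrays, and hence $r_\omega$ and $Z$, are available in $\tilde{\mathcal O}(1)$ time. We choose an array in proportion to its total, and then an entry of it.

The first and third lines cost $\tilde{\mathcal O}(1)$. For the second line, we draw $i$ from (d), choose a piece of $V_{:,i}$, and locate $j$ by binary search on the prefix sums. This costs $\tilde{\mathcal O}(\deg(i))$.

For an array built from $X_{ji}\ell_{jk}Y_{ki}$, we first draw $i$ from (c). We then draw $j$ with weight $X_{ji}(\ell Y)_{ji}$, by choosing a piece of $X_{:,i}$ and searching inside it with (b). Finally we draw $k$ with the piecewise constant weight $\ell_{jk}Y_{ki}$. This costs $\tilde{\mathcal O}(\deg(i)+\deg(j))$.

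All these costs are $\tilde{\mathcal O}(\deg(e))$ for the returned factor $e$, except for the term $\deg(i)$ in the last line. Each of the first two arrays in that line sums over $k$ to at most $r_{L_{ji}}$. The third sums over $(j,k)$ to at most $v_iB_i\le8$, by stability. The expectation of the exceptional term is therefore at most
$$\frac2Z\sum_{j>i}r_{L_{ji}}\deg(i)+\frac8Z\sum_i\deg(i)\le10H .$$
This proves item 1.

**Diagonal operations.** Structures (c) and (d) give every term of (8) except $\Phi_i$. A sample of $\Phi_i$ costs $\tilde{\mathcal O}(1)$ by (a), and its exact value costs $\tilde{\mathcal O}(\delta_i^2)$. The exact value determines $A_i$ and $b_i$. Changing $m_i$ alters at most $\delta_i^2$ entries of (a) and one leaf each of (c) and (d). Changing $\alpha_i$ alters one leaf of (c). The maxima in (c) locate an unstable index. This proves items 2–4.

**Set-up.** When all pair factors have their default values, (a) is empty, each column of $\ell P$ and $\ell V$ has $\mathcal O(1)$ pieces, and each $\tau_i^{XY}$ can be computed from these pieces. That state is built in $\tilde{\mathcal O}(p)$ time. We then insert the $\mathcal O(ps)$ stored factors by the routines above, at cost $\tilde{\mathcal O}(s)$ each. ∎

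## Appendix E. Proofs of Proposition 5 and Theorem 1

No move decreases $\mathcal L$, so the gains from stabilization can be discarded.

Suppose first that $Z>18p^2$. There are at most $p^2$ conjugate factors, so those with $r_e<8$ have total weight below $Z/2$. By Proposition 1, the conjugate step gains at least $1$ with probability at least $1/2$. Hence $\mathcal G\ge1/4$.

Now suppose that $Z\le18p^2$. Propositions 1–3 give
$$\mathcal G\ \ge\ \frac1{4Z}\sum_{\text{conjugate }e}N_e+\frac1{2p}\sum_i\frac{\pi_iN_{D_i}}{288(1+x_i)}\ \gtrsim\ \frac1{p^2}\Big[\sum_{\text{conjugate }e}N_e+\sum_i\frac{\bar x_i}{1+x_i}N_{D_i}\Big].\tag{15}$$
In a regular state $\bar x_i=1+x_i$ for all $i$, so $\mathcal G\gtrsim N/p^2$.

For the remaining case, note that $N_{D_i}\ge\alpha_ix_i^2$, and that $x^2/(1+x)\ge(1+x)/9$ for $x\ge1/2$. Thus (15) implies, whenever $Z\le18p^2$,
$$\mathcal G\gtrsim\frac1{p^2}\sum_{i:\,x_i\ge1/2}\alpha_i\bar x_i^2 .\tag{16}$$
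If some $x_i>p/4$, then $x_i\ge1/2$, $\bar x_i\ge p/4$ and $\alpha_i\ge1/8$. So $\mathcal G\gtrsim1$, which proves Proposition 5. ∎

For Theorem 1, let $q^{(0)},\dots,q^{(T)}$ be the stable states of an attempt continued for all $T$ iterations. Telescoping and (3) give
$$\sum_{\kappa<T}\mathbb E\,\mathcal G(q^{(\kappa)})\le p\Delta .\tag{17}$$
Let $\mathcal R$ be the event that $q^{(\kappa^*)}$ is regular. Proposition 5 yields
$$\mathbb E\big[\mathbf 1_{\mathcal R}\,N(q^{(\kappa^*)})/p^2\big]+\mathbb P(\mathcal R^c)\le\frac{p\Delta}{c_0T}\le\frac\epsilon2 .$$
Hence $\mathbb P(\mathcal R)\ge1/2$. The output has the law of $q^{(\kappa^*)}$ conditioned on $\mathcal R$, so $\mathbb E[N(\hat q)/p^2]\le\epsilon$. It is reached from $q^0$ by moves that do not decrease $\mathcal L$. ∎

## Appendix F. Proof of Theorem 2

The attempts are independent and identically distributed, and their expected number is at most two. By Wald's identity, it suffices to bound the expected cost of one attempt. Since $\Sigma$ never decreases, we may let that attempt run for all $T\lesssim p\xi$ iterations. Put $\bar\xi=\min\{\xi,p\}$.

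**Degrees.** An iteration stores at most one new factor. At all times, therefore,
$$\sum_i\delta_i\le\sum_j\deg(j)\le\min\{2p^2,\ ps+2T\}\lesssim p\bar\xi .\tag{18}$$

**Conjugate steps.** We have $1+r_e\le5+(r_e-4)_+$ and $\sum_e\deg(e)\le2p\sum_j\deg(j)$. The gap never exceeds $p\Delta$. So (6), (18) and $Z\ge p^2/2$ give
$$H\le\frac5Z\sum_e\deg(e)+\frac{4p}Z\cdot12p\Delta\lesssim\bar\xi+\Delta .$$
Since also $H\le4p$ and $\Delta\le\xi$, we get $H\lesssim\bar\xi$ in every state visited. The conjugate steps cost $\tilde{\mathcal O}(T\bar\xi)$ in expectation.

**Squared degrees.** Updating a pair factor $e$ increases $\Sigma$ by at most $3\deg(e)$. The expected increase per iteration is thus at most $3H$. Initially $\Sigma\le ps^2$, and always $\Sigma\le p^3$. At every iteration, therefore,
$$\mathbb E\,\Sigma\lesssim\min\{p^3,\ ps^2+T\bar\xi\}\lesssim p\bar\xi^2 .\tag{19}$$

**Diagonal steps.** Only states with $Z\le18p^2$ matter. By (18) and $\sum_i1/c_i\le1+\log p$, computing $\hat b_i$ for a uniform $i$ costs $\tilde{\mathcal O}(\bar\xi)$ in expectation.

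By Proposition 3, the expected cost of the diagonal update is, up to logarithms,
$$\frac1p\sum_i\pi_i\delta_i^2\lesssim\frac1p\sum_i\delta_i+\frac1{p^2}\sum_i\bar x_i\delta_i^2 .$$
The first sum on the right is $\mathcal O(\bar\xi)$ by (18). The same holds for the part of the second sum with $x_i<1/2$, because $\delta_i\le p$. For the other indices, the arithmetic-geometric mean inequality and $\delta_i\le\min\{p,8\alpha_i\}$ give
$$\bar x_i\delta_i^2\le\bar\xi\,\bar x_i^2\delta_i+\frac{\delta_i^3}{\bar\xi}\le8\bar\xi\,\alpha_i\bar x_i^2+\frac{p\,\delta_i^2}{\bar\xi}.$$
By (16), a diagonal step from $q$ thus has expected cost
$$\tilde{\mathcal O}\Big(\bar\xi+\bar\xi\,\mathcal G(q)+\frac{\Sigma}{p\bar\xi}\Big).$$
Summing over the iterations with (17) and (19) gives $\tilde{\mathcal O}(T\bar\xi+p\Delta\bar\xi)=\tilde{\mathcal O}(p\xi\bar\xi)$.

**Remaining costs.** By Proposition 2, there are at most $p\Delta/\log2$ doublings. The set-up costs $\tilde{\mathcal O}(ps^2)$, and $s^2\le2\xi\bar\xi$. The regularity test costs $\tilde{\mathcal O}(p\bar\xi^2)$ in expectation by (19). The total is $\tilde{\mathcal O}(p\xi\bar\xi)$.

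Memory is bounded by the run time, and also by the full size $\tilde{\mathcal O}(p^2)$ of the structures. ∎

## Appendix G. Proof of Proposition 6

We have $\eta\le\rho/p\le1/p\le1/2$. For each factor $e$, let $\mathcal D_e=(\boldsymbol\mu_e^+-\boldsymbol\mu_e)^T(\boldsymbol\theta_e^+-\boldsymbol\theta_e)$, the symmetrized KL divergence of the step. For a conjugate factor, (4) moves the natural parameter a fraction $\eta$ of the way to the maximizer of Appendix B. It therefore stays in the parameter space.

**The factor $L_{ji}$.** Put $t=1-\eta+\eta r\ge1/2$. Then $V^+=V/t$ and $M^+-M=\eta r(M^*-M)/t$. By (12),
$$\mathcal D=\frac{(t-1)^2}{2t}+\frac{1+t}{2t^2}\,\eta^2r\zeta(M-M^*)^2\le3\eta^2N_{L_{ji}} .$$

**The factor $\omega$.** The rate is multiplied by $t=1-\eta+\eta r\ge1/2$. So $\mathcal D=a(t-1)^2/t\le2\eta^2N_\omega$.

**The factor $\lambda_{jk}$.** Let $\nu(d)=d\,\ell(d)$. This is the mean of the density on $t>0$ proportional to $e^{-t}/(d+t)$. For $d'>d$, the likelihood ratio $(d+t)/(d'+t)$ increases in $t$, so $\nu$ is increasing. Since $\ell$ is decreasing, $\ell(td)$ lies between $\ell(d)$ and $\ell(d)/t$ for every $t>0$.

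Take $t=d^+/d=1+\eta(d^*-d)/d\ge1/2$. Then
$$\mathcal D=|d^+-d|\,|\ell^+-\ell|\le\nu(d)\frac{(t-1)^2}t\le\frac{2\eta^2}{\nu(d)}N_{\lambda_{jk}} .$$

Letting $\boldsymbol\mu'\to\boldsymbol\mu$ along the coordinate $\ell_{jk}$ in (9) gives $\operatorname{Var}(\lambda_{jk})\le1/\gamma$. The mixture representation of Appendix B gives $\operatorname{Var}(\lambda_{jk})\ge\mathbb E\Theta^2\ge\ell_{jk}^2$. Since $\ell(d)\to\infty$ as $d\to0$, the parameter $d_{jk}$ is bounded below in terms of $\gamma$. Hence $\nu(d_{jk})\ge\nu_\gamma$ for some $\nu_\gamma\in(0,1]$ that depends only on $\gamma$.

**The factor $D_i$.** In the coordinates $(m,\alpha)$, the Fisher metric is $\operatorname{diag}(\alpha/m^2,J(\alpha))$. The natural gradient is therefore $(mb/\alpha,\ \alpha y/h)$. The step (4) follows this tangent vector linearly in the shape $\alpha$ and the rate $\beta=\alpha/m$. Thus
$$\alpha^+=t\alpha,\qquad\beta^+=(t-\vartheta)\beta,\qquad\text{where }t=1+\frac{\eta y}h,\quad\vartheta=\frac{\eta b}\alpha .$$
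By (13), $t\ge1/2$. By regularity, $|\vartheta|\le1/4$. So $\alpha^+$ and $\beta^+$ are positive.

Put $\varrho=m^+/m=t/(t-\vartheta)$. The mean of $\log D_i$ changes by $\log\varrho+\int_\alpha^{t\alpha}J$. Consequently
$$\mathcal D=\alpha(t-1)\int_\alpha^{t\alpha}J+\alpha\Big[(1-t)\chi(\varrho)+\frac{\vartheta^2}{t-\vartheta}\Big].$$
Since $J(\alpha)\le\alpha^{-2}$ and $h\ge1/2$, the first term is at most $(t-1)^2/t\le4\eta^2y^2/h$. For the second, we use $1-t\le1/2$, $t-\vartheta\ge1/4$ and
$$\chi(\varrho)\le\frac{(\varrho-1)^2}\varrho=\frac{\vartheta^2}{t(t-\vartheta)}\le8\vartheta^2 .$$
The second term is then at most $8\alpha\vartheta^2=8\eta^2b^2/\alpha$. So $\mathcal D\le8\eta^2N_{D_i}$.

Summing over the factors and applying (9), we obtain
$$\gamma\rho^2\|\boldsymbol g\|^2\le\sum_e\mathcal D_e\le\frac{8\rho^2}{\nu_\gamma}\cdot\frac{N(q)}{p^2}.$$
The claim follows with $C_\gamma=\max\{1,8/(\gamma\nu_\gamma)\}$. ∎

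## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

R. Caprio, A. Corenflos, and S. Power. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253, 2026.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Coordinate methods for matrix games. arXiv:2009.08447, 2020.

C. M. Carvalho, N. G. Polson, and J. G. Scott. The horseshoe estimator for sparse signals. *Biometrika*, 97(2):465–480, 2010.

K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59(5), 2012.

D. Csiba, Z. Qu, and P. Richtárik. Stochastic dual coordinate ascent with adaptive probabilities. In *ICML*, 2015.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

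C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24(3):327–336, 1994.

J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9(3):432–441, 2008.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

M. E. Khan, R. Babanezhad, W. Lin, M. Schmidt, and M. Sugiyama. Faster stochastic variational inference using proximal-gradient methods with general divergence functions. In *UAI*, 2016.

H. Lavenant and G. Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. arXiv:2406.07292, 2024.

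Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

S. E. Neville, J. T. Ormerod, and M. P. Wand. Mean field variational Bayes for continuous sparse signal shrinkage: pitfalls and remedies. *Electronic Journal of Statistics*, 8(1):1113–1151, 2014.

A. Patrascu and I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *Journal of Global Optimization*, 61:19–46, 2015.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

D. Perekrestenko, V. Cevher, and M. Jaggi. Faster coordinate descent via adaptive importance sampling. In *AISTATS*, 2017.

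S. Power. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408, 2026.

F. Sun, I. Fatkhullin, and N. He. Natural gradient VI: Guarantees for non-conjugate models. arXiv:2510.19163, 2025.

H. Yu, S. Wu, L. Xin, and J. Dauwels. Fast Bayesian inference of sparse networks with automatic sparsity determination. *Journal of Machine Learning Research*, 21(124):1–54, 2020.

J. Zhang. Stochastic Bregman proximal gradient method revisited: Kernel conditioning and painless variance reduction. arXiv:2401.03155, 2024.
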